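# Gaps near a quantile of a symmetric random walk with continuous jumps: uniqueness of the limit law for $1<\mu\le 2$, and walks that have none

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap $d_{k,n}$ between the $k$th and $(k+1)$th maxima of a random walk of $n$ steps, in the bulk regime $k/n\to\alpha\in(0,1)$. For Laplace jumps, Lacroix-A-Chez-Toine, Majumdar and Schehr computed the limit law of $\sqrt n\,d_{k,n}$ and conjectured that it is universal. We ask how far it extends when the jump distribution is only assumed to be symmetric, free of atoms, and in the normal domain of attraction of a stable law of index $1<\mu\le2$. We prove that each $\mu$ has exactly one universality class: if $d_{k,n}/\Delta_n$ has a non-zero limit in law, for one $\alpha$ and any normalisation $\Delta_n$, then $\Delta_n$ is asymptotically proportional to $n^{1/\mu-1}$ and the limit is the universal one. For $\mu<2$, that law is always reached along a subsequence. For finite variance even this can fail. Given any $\Delta_n\downarrow0$, we construct bounded singular continuous jumps for which $d_{k,n}/\Delta_n\to0$ in probability along the whole sequence. A finite-variance walk that misses the universal law along every subsequence displays instead, along some subsequence, the law with tail $(1+\delta)^{-2}$ known from Cauchy flights.

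## 1. Introduction

The extreme value theory of independent and identically distributed (i.i.d.) variables rests on two statements. Three limit laws occur, those of Gumbel, Fréchet and Weibull, and no choice of parent distribution or normalisation produces a fourth. For strongly correlated variables, solvable models have given many statements of the first kind. Statements of the second kind are rare, because they must cover every microscopic distribution, however irregular.

The gaps between the ordered positions of a random walk are a natural test case. Schehr and Majumdar [3] computed their scaling law near the global maximum (the *edge*) for Laplace jumps, and the same law was then found for gamma distributed jumps [4]. Pitman and Tang proved that the extreme gaps converge for every walk [5], and derived the scaling law rigorously for Laplace jumps [6]. De Bruyne, Majumdar and Schehr [7] obtained the edge law for general jump densities, including Lévy flights of index $\mu\ge1$.

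The gaps near a quantile (the *bulk*) are treated in the thesis of Lacroix-A-Chez-Toine [1] and in the accompanying article [2]. The limit law is computed there for Laplace jumps and conjectured for all continuous symmetric jumps of finite variance. The thesis also gives the law of the time at which the $k$th maximum is reached. Like the Sparre Andersen theorem, that formula needs only symmetry and the absence of atoms. One may therefore ask whether the gap law extends equally far, and whether jump distributions without a density hide further universality classes.

We answer both questions in the negative. The obstruction to convergence comes from *resonances*, which are high frequencies at which the characteristic function is close to one. Our main step shows that every jump distribution considered here has arbitrarily wide frequency windows in which the resonances are harmless. A limit law can be observed through such a window, and this turns out to determine it.

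## 2. Model and main results

Let $x_0=0$ and $x_m=x_{m-1}+\eta_m$, where the jumps are i.i.d. with law $f$. Throughout, $f$ is symmetric and *continuous*, meaning that it has no atoms. It need not have a density. We write $\phi(q)=\mathbb E\,e^{iq\eta}$ and assume, after fixing the unit of length, that

$$\psi(q):=1-\phi(q)\sim\tfrac12|q|^\mu\quad(q\to0),\qquad 1<\mu\le2. \tag{1}$$

The case $\mu=2$ is that of unit variance. We order the positions as $M_{1,n}>\dots>M_{n+1,n}$ and set

$$d_{k,n}=M_{k,n}-M_{k+1,n},\qquad \varepsilon_n=n^{1/\mu-1}.$$

**The universal law.** For Laplace jumps, the limit density of $\sqrt n\,d_{k,n}$ found in [1, 2] is

$$\mathcal P_\alpha(\delta)=\int_0^\infty y^2e^{-\delta y}\left[\frac{e^{-\frac{y^2}{8\alpha(1-\alpha)}}}{\pi\sqrt{\alpha(1-\alpha)}}+J_\alpha(y)+J_{1-\alpha}(y)\right]dy, \tag{2}$$

where $J_\alpha(y)=\dfrac{y\,e^{-y^2/(8\alpha)}}{4\sqrt{2\pi}\,\alpha^{3/2}}\operatorname{erfc}\Big(\dfrac{y}{2\sqrt{2(1-\alpha)}}\Big)$.

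To treat all $\mu$ together, we associate with a function $g$ its average $\bar g(p,r)=\int_0^1g(\xi p+(1-\xi)r)\,d\xi$. We denote by $h_g(\cdot,\cdot;\delta)$ the bounded continuous function on $(0,\infty)^2$ such that

$$\int_0^\infty\!\!\int_0^\infty e^{-pa-rb}\,h_g(a,b;\delta)\,da\,db=\frac1{pr\,[1+\delta\,\bar g(p,r)]}. \tag{3}$$

The universal gap $D_\alpha$ is the positive random variable defined by

$$\mathbb E\min(D_\alpha/\delta,1)=h_{g_\mu}(\alpha,1-\alpha;\delta),\qquad g_\mu(\lambda)=\frac1\pi\int_0^\infty\frac{dq}{\lambda+q^\mu/2}. \tag{4}$$

Its existence is part of Corollary 3 below.

For $\mu=2$ we have $\bar g=\sqrt2/(\sqrt p+\sqrt r)$. By [2, Eq. (55)], the double Laplace transform of $\sqrt{a+b}\,\mathcal P_{a/(a+b)}(\sqrt{a+b}\,x)$ is $2\bar g/[pr(1+x\bar g)^3]$. Integrating this against $\min(x/\delta,1)$ gives (3). Thus $D_\alpha$ has density $\mathcal P_\alpha$ when $\mu=2$.

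**Uniqueness of the class.** Our first result allows an arbitrary normalisation and assumes convergence at a single quantile.

**Theorem 1.** *Let $k_n/n\to\alpha\in(0,1)$ and $\Delta_n>0$. Suppose that $d_{k_n,n}/\Delta_n$ converges in law, along the whole sequence, to a finite variable $D$ with $\mathbb P(D>0)>0$. Then, for some $c\in(0,\infty)$,*

$$\boxed{\ \varepsilon_n/\Delta_n\to c\qquad\text{and}\qquad D\overset{d}{=}c\,D_\alpha .\ }$$

*Moreover, $d_{k,n}/\varepsilon_n\Rightarrow D_{\alpha'}$ whenever $k/n\to\alpha'\in(0,1)$.*

**What holds without assuming convergence.** Call a subsequence of times *universal* if, along it, $d_{k,n}/\varepsilon_n\Rightarrow D_\alpha$ whenever $k/n\to\alpha\in(0,1)$.

**Theorem 2.** *(a) If $1<\mu<2$, a universal subsequence always exists.*

*(b) If $\mu=2$ and no universal subsequence exists, there are a subsequence and scales $\Delta_n=o(n^{-1/2})$ along which*

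$$\boxed{\ \mathbb P(d_{k,n}>\delta\Delta_n)\to(1+\delta)^{-2}\ }$$

*for all $\delta>0$, whenever $k/n\to\alpha\in(0,1)$.*

Up to scale, the law in (b) is the one obtained in [7] at the edge of flights of index $\mu=1$.

**Walks without a limit law.**

**Theorem 3.** *Let $\Delta_n\downarrow0$ be any sequence of positive numbers.*

*(a) There is a bounded, symmetric, continuous jump distribution such that, along the whole sequence,*

$$\boxed{\ d_{k,n}/\Delta_n\to0\ \text{ in probability whenever }k/n\to\alpha\in(0,1).\ }$$

*(b) For each $1<\mu<2$, there is a symmetric continuous jump distribution satisfying (1) for which the same holds along a subsequence.*

For instance, the typical gap of a walk with bounded continuous jumps can be smaller than $e^{-n}$ for all large $n$. By Theorem 1, this gap has no non-zero limit law under any normalisation. By Theorem 2(b), it has the law with tail $(1+\delta)^{-2}$ as a subsequential limit, so Theorem 1 would be false for subsequences. For $\mu<2$, Theorem 2(a) forbids a collapse along the whole sequence, and Theorem 3(b) shows that it cannot be upgraded to convergence.

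These examples are necessarily singular. When $f$ has a density, Corollary 3 gives convergence along the whole sequence, as predicted in [1, 2] for $\mu=2$.

Section 3 relates the gaps to integrals of $\phi$, and Section 4 studies the resonances. Theorems 2 and 1 are proved in Section 5, and Theorem 3 in Section 6. A technical estimate is deferred to Appendix A. The positive constants $c,C$ may depend on $f$ and may change from line to line.

## 3. From the gaps to the characteristic function

We use two elementary facts about non-negative random variables.

- If $\mathbb E\min(Y_n,\delta)\to\mathbb E\min(Y,\delta)$ for all $\delta>0$, then $Y_n\Rightarrow Y$. This follows by differentiating these concave functions of $\delta$.
- (Convergence of types.) If $Y_n\Rightarrow Y$ and $c_nY_n\Rightarrow Y'$, with both limits finite and not identically zero, then $c_n\to c\in(0,\infty)$ and $Y'\overset d=cY$.

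We also need the mean gap, which equals $\mathbb E x_k^+/k+\mathbb E x^+_{n+1-k}/(n+1-k)$ by [5, Eq. (3.8)]. Since $\mathbb E|x_m|=\frac2\pi\int_0^\infty(1-\phi^m)q^{-2}dq\le Cm^{1/\mu}$, we have in the bulk

$$\mathbb E\,d_{k,n}=O(\varepsilon_n). \tag{5}$$

### 3.1 An exact formula

Fix $\Delta>0$ and let $W=(-\Delta,0]$. We write $\langle\cdot\rangle$ for the uniform average over $z\in W$, and $\mathbb P_z$ for the law of the walk started at $z$. Let $\tau=\inf\{m\ge1:x_m\in W\}$.

Let $F_z(i,j)$ be the $\mathbb P_z$-probability that exactly $i$ of $x_1,\dots,x_{i+j}$ are positive. Let $S_z(i,j)$ be the probability of the same event together with $\tau>i+j$. The Sparre Andersen theorem [8] states that

$$F_0(i,j)=u_iu_j,\qquad u_i=\binom{2i}{i}4^{-i}.$$

Put $d_{0,n}=\infty$. Then $\min(d_{k,n},\Delta)$ is the length of the set of levels $y$ such that exactly $k$ positions exceed $y$ and at least one lies in $y+W$. A similar integration over levels is used in [7].

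Split the path at its first visit to $y+W$, call the point of entry $y+z$, and use $z$ as the integration variable. The reversed initial part is a walk from $z$ that avoids $W$. The final part is an independent unconstrained walk from $z$. Therefore

$$H(k,l;\Delta):=\mathbb E\min(d_{k,k+l}/\Delta,1)=\langle S_z*F_z\rangle(k,l), \tag{6}$$

where $*$ denotes convolution in both indices. Summing the level sets over $k$ also gives

$$\Delta\sum_{k=0}^nH(k,n-k;\Delta)=\mathbb E\,\Big|\bigcup_{m=0}^n[x_m,x_m+\Delta)\Big|. \tag{7}$$

The next lemma, proved in Appendix A, shows that $H$ varies slowly with $k$ and $l$, however singular $f$ may be. Define

$$\kappa(\Delta)=\sup_{m\ge1,\;x\in\mathbb R}\sqrt m\;\mathbb P(x\le x_m\le x+\Delta),\qquad \omega(i,j)=\sum_{\vartheta\in\{1/4,\,3/4\}}(i+1)^{-\vartheta}(j+1)^{\vartheta-1}.$$

**Lemma 1.** *We have $\kappa=\kappa(\Delta)\to0$ as $\Delta\to0$. For $\Delta\le1$ and $z\in W$,*

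$$|F_z-F_0|\le C\kappa\,\omega. \tag{8}$$

*If $k,l,k',l'\in[\epsilon n,n/\epsilon]$, then, with constants depending on $\epsilon$,*

$$1-H(k,l;\Delta)=\langle(F_z-S_z)*F_0\rangle(k,l)+O(\kappa), \tag{9}$$

$$|H(k,l;\Delta)-H(k',l';\Delta)|\le C\kappa+C\sqrt{(|k-k'|+|l-l'|)/n}. \tag{10}$$

### 3.2 Generating functions

In the rest of this section, $n$ may tend to infinity along a subsequence. Let $\Delta_n\to0$, fix $\delta>0$, and take $\Delta=\delta\Delta_n$. The functions

$$h_n(a,b;\delta)=H(\lfloor na\rfloor,\lfloor nb\rfloor;\delta\Delta_n)$$

take values in $[0,1]$. By (10), every subsequence has a further subsequence that converges locally uniformly on $(0,\infty)^2$ to a continuous function. Such a limit is determined by its Laplace transform.

Fix $p,r>0$ and set $s=e^{-p/n}$, $t=e^{-r/n}$. Let $\Pi_m=s^it^{m-i}$, where $i$ is the number of positive points among $x_1,\dots,x_m$. For $z\in W$, define

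$$\tilde F(z)=\sum_{m\ge0}\mathbb E_z\Pi_m,\qquad \tilde S(z)=\sum_{m\ge0}\mathbb E_z[\Pi_m;\tau>m],\qquad G(z)=\sum_{m\ge0}\mathbb E_z[\Pi_m;x_m\in W].$$

The generating function of $F_0$ is $[(1-s)(1-t)]^{-1/2}$, and that of $\omega$ is $O(n)$. By (8), $\sqrt{(1-s)(1-t)}\,\tilde F\to1$ uniformly on $W$. The function $\mathcal E=\sqrt{(1-s)(1-t)}\,\tilde S$ is therefore uniformly bounded, and it satisfies

$$\iint e^{-pa-rb}h_n\,da\,db=\frac{\langle\mathcal E\rangle}{pr}+o(1), \tag{11}$$

$$\mathcal E(z)=1-\mathbb E_z[\Pi_\tau;\tau<\infty]+o(1)\quad\text{uniformly on }W, \tag{12}$$

$$\langle\mathcal E\,G\rangle=1+o(1). \tag{13}$$

Equation (11) follows from (6), and (12) from splitting $\tilde F$ at time $\tau$. For (13), splitting at the last visit to $W$ gives

$$\tilde F(z)=\sum_{m\ge0}\mathbb E_z[\Pi_m\tilde S(x_m);x_m\in W].$$

Average over $z$ and reverse time. The weight $\Pi_m$ is unchanged, since both endpoints are non-positive. Hence $\langle\tilde F\rangle=\langle\tilde SG\rangle$.

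### 3.3 Large $n$ limit

Three integrals control the limit:

$$A(T)=\frac1T\int_1^T\frac{\phi^2}{\psi}\,dq,\qquad I_n(T)=\int_0^T\frac{\phi^2\,dq}{1/n+\psi},\qquad R_n(T)=\int_0^T\frac{n\,dq}{(1+n\psi)^2}. \tag{14}$$

**Lemma 2.** *(a) Suppose that, for all $U>1$ and $\lambda>0$,*

$$\Delta_n\int_{1/(U\Delta_n)}^{U/\Delta_n}\frac{\phi^2}{\psi}\,dq\to0,\qquad g_n(\lambda):=\frac{\Delta_n}\pi\int_0^{1/\Delta_n}\frac{\phi^2\,dq}{\lambda/n+\psi}\to g(\lambda)<\infty. \tag{15}$$

*Then $h_g$ exists, $h_n\to h_g$ locally uniformly, and*

$$1-h_g(\alpha,1-\alpha;\delta)\le e\,g(1)\,\delta. \tag{16}$$

*(b) Suppose instead that $\Delta_nR_n(U/\Delta_n)\to0$ for every $U$. Then every limit point of $h_n$ is constant in $(a,b)$.*

*Proof.* (a) Let $v=v_n$ satisfy $n(1-v)\to\lambda>0$. Let $\varphi$ be continuous and integrable, with compactly supported Fourier transform. Then

$$\sum_{m\ge1}v^m\,\mathbb E\varphi(x_m/\Delta_n)=v\,\mathbb E\varphi(\eta/\Delta_n)+\frac{\Delta_n}{2\pi}\int\hat\varphi(q\Delta_n)\frac{v^2\phi^2}{1-v\phi}\,dq .$$

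The first term tends to zero because $f$ has no atom at $0$. Uniformly in $q$, we have $v^2/(1-v\phi)\sim1/(\lambda/n+\psi)$. By (15) and the continuity of $\hat\varphi$ at $0$, the second term tends to $g(\lambda)\int\varphi$.

The indicator of a bounded interval $\mathcal I$ lies between two such functions whose integrals are arbitrarily close [13]. Hence

$$\sum_{m\ge1}v^m\,\mathbb P(x_m/\Delta_n\in\mathcal I)\to g(\lambda)|\mathcal I|.$$

By monotonicity, this holds uniformly over intervals $\mathcal I\subset[-\delta,\delta]$.

We now evaluate $G$. For a path from $z\in W$ to $x_m\in W$, let $i$ count the positive intermediate points. Let $i^*$ count the intermediate points above the chord joining $(0,z)$ to $(m,x_m)$.

Since $f$ is continuous, the heights relative to the chord at times $0,\dots,m-1$ are almost surely distinct. The $m$ cyclic shifts of the jumps therefore give each value $i^*=0,\dots,m-1$ exactly once, and they preserve $x_m$. Averaging $s^{i^*}t^{m-i^*}$ over these shifts gives

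$$t\int_0^1v_\xi^{\,m-1}d\xi,\qquad v_\xi=\xi s+(1-\xi)t.$$

The chord stays in $W$, so $|i-i^*|$ is at most the number of intermediate visits to $W$. By the Markov property, replacing $i$ by $i^*$ changes $G(z)$ by at most

$$\frac Cn\Big(\kappa\sum_{m\ge1}\frac{\max(s,t)^m}{\sqrt m}\Big)^2=O(\kappa^2).$$

Dominated convergence in $\xi$ now gives $G\to1+\delta\bar g(p,r)$, uniformly on $W$. Equations (11) and (13) yield (3).

Finally, $g$ is a limit of completely monotone functions, so $g(\lambda)=\int e^{-\lambda y}\gamma(dy)$ for a positive measure $\gamma$ on $[0,\infty)$. Let $\Gamma$ be the image of $\gamma(dy)\,d\xi$ under $(y,\xi)\mapsto(\xi y,(1-\xi)y)$. Its Laplace transform is $\bar g$, so (3) says that $1-h_g=\delta\,\Gamma*h_g$ almost everywhere. For $a+b\le1$, the right side is at most $\delta\gamma([0,1])\le e\,g(1)\delta$. Continuity gives (16).

(b) Let $v=e^{-\lambda/n}$ and $v'=e^{-\lambda'/n}$, where $\lambda=\min(p,r,1)$ and $\lambda'=\max(p,r,1)$. By (12), the values of $\langle\mathcal E\rangle$ at $(p,r)$ and at $(1,1)$ differ by at most

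$$\sum_{m\ge1}(v^m-v'^m)\,\mathbb P(|x_m|\le\delta\Delta_n)+o(1).$$

Bound the indicator of $[-\delta,\delta]$ from above by a function $\varphi$ as before, with $\hat\varphi$ supported in $[-U,U]$. Since

$$\Big|\sum_{m\ge1}(v^m-v'^m)\phi^m\Big|=\frac{(v-v')|\phi|}{(1-v\phi)(1-v'\phi)}\le\frac{Cn}{(1+n\psi)^2},$$

the sum is at most $C\Delta_nR_n(U/\Delta_n)$, which tends to zero. By (11), every limit point has Laplace transform $\mathrm{const}/(pr)$. ∎

**Corollary 3.** *A subsequence along which $\varepsilon_n\int_1^{U/\varepsilon_n}\phi^2/\psi\,dq\to0$ for every $U$ is universal. In particular, the whole sequence is universal if $A(T)\to0$.*

*Proof.* Take $\Delta_n=\varepsilon_n$. The first condition in (15) holds, and only $q\le1$ contributes to the limit of $g_n$. There $\psi\ge cq^\mu$, so rescaling $q$ by $n^{-1/\mu}$ gives $g_n\to g_\mu$ by dominated convergence. Lemma 2(a) and the tightness provided by (5) give convergence in law to a variable satisfying (4). By (16), it has no atom at zero. ∎

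If $f$ has a density, then $\phi\to0$ at infinity and $A(T)\to0$. In particular, $D_\alpha$ exists for every $\mu\in(1,2]$.

## 4. Resonances of a continuous jump distribution

### 4.1 Counting the resonances

Let $\nu$ be a positive measure of mass $b$ that gives mass at most $w$ to every interval of length $1/(8T)$. Then

$$\int_0^T|\hat\nu|^2dq\le CT\iint e^{-T^2(x-y)^2/2}\,\nu(dx)\nu(dy)\le CTbw. \tag{17}$$

Taking $\nu=f$ gives Wiener's lemma, $\int_0^T\phi^2dq=o(T)$.

The function $\rho=\sqrt\psi$ is even and subadditive, since $\sqrt2\,\rho(q)$ is the $L^2$ norm of $e^{iq\eta}-1$. It is positive for $q\ne0$, and comparable to $|q|^{\mu/2}$ on $[-1,1]$.

Let $N(T,\theta)$ be the largest number of points of $\{1\le q\le T:\rho(q)\le\theta\}$ at mutual distances at least one. Clearly $N(T,\theta)\le T$. For $\theta\le1$,

$$|\{1\le q\le T:\rho\le\theta\}|\le C\theta^{2/\mu}N(T,\theta)\le C'\,|\{0\le q\le T:\rho\le2\theta\}|. \tag{18}$$

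To see this, take a separated set $\mathcal Q$ of maximal size. Any point of the set on the left differs from a point of $\mathcal Q$ by some $u$ with $|u|<1$ and $\rho(u)\le2\theta$. Hence $|u|\le C\theta^{2/\mu}$. Conversely, the intervals $[q-c\theta^{2/\mu},q]$ with $q\in\mathcal Q$ are disjoint and lie in the set on the right.

For every integer $J\ge1$,

$$N(JT,J\theta)\ge J\,N(T,\theta), \tag{19}$$

as the points $q+j\max\mathcal Q$, with $q\in\mathcal Q$ and $0\le j<J$, show. Adding level sets of a characteristic function in this way is an idea of Halász [10].

We record two consequences of (18). First,

$$\int_1^T\mathbf 1\{\theta/2<\rho\le\theta\}\,\frac{dq}\psi\le C\theta^{2/\mu-2}N(T,\theta). \tag{20}$$

Second, for $1\le K\le\sqrt n$,

$$R_n(T)\le\frac{C_K}{\varepsilon_n}\big[1+N(T,K/\sqrt n)\big]+\frac{I_n(T)+2T}{K^2}. \tag{21}$$

The first term covers $[0,1]$ and the set where $\rho\le K/\sqrt n$. Elsewhere the integrand is at most $K^{-2}/(1/n+\psi)$, and we use $1\le\phi^2+2\psi$.

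### 4.2 Windows with few resonances

**Proposition 4.** *There is a sequence $T\to\infty$ along which*

$$\zeta_T:=\sup_{0<\theta\le1/4}\frac{N(T,\theta)}{T\theta}\to0,\qquad \frac1T\int_{T/U}^T\frac{\phi^2}{\psi}\,dq\to0\quad\text{for every }U>1. \tag{22}$$

*Proof.* We first find a sequence $T\to\infty$ and numbers $\ell=\ell_T\in(0,1/4]$ such that, with one constant $C$,

$$\rho(q)\ge\ell q/T\quad(0\le q\le T),\qquad N(T,\theta)\le CT\theta^{3/2}\quad(\theta\ge\ell). \tag{23}$$

Let $q_j$ minimise $\rho$ on $[2^{j-1},2^j]$, and write $\rho_j=\rho(q_j)>0$. For $0<q\le T=2^j$, the multiple $\lfloor T/q\rfloor q$ lies in $[T/2,T]$. By subadditivity, the first inequality in (23) holds whenever $\ell\le\rho_j$.

If $\rho_j$ does not tend to zero, we may take $\ell$ constant along a subsequence. The second inequality then follows from $N\le T$.

Assume now that $\rho_j\to0$. For large $r$, let $j_r$ be the last index $j$ with $\rho_j\ge2^{-r}$. The sequence $j_r$ is non-decreasing and tends to infinity. With $C_1=4/(1-\cos\frac18)$, define the sets of light points

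$$B_r=\big\{x:\ f([x-2^{-j_r-3},\,x+2^{-j_r-3}])\le C_14^{-r}\big\}.$$

*Step 1: $f(\bigcup_{r>R}B_r)=1$ for every $R$.* The argument is a relative of Eggleston's countability theorem [11].

Let $0<|x-y|<2^{-j_R}$. Choose $j>j_R$ with $1\le2^j|x-y|<2$, and then $r>R$ with $j_{r-1}<j\le j_r$. Since $q_j|x-y|\in[\frac12,2)$, one of $q_jx$ and $q_jy$, say the first, is at distance at least $1/4$ from $2\pi\mathbb Z$.

For $|x'-x|\le2^{-j-3}$, the distance from $q_jx'$ to $2\pi\mathbb Z$ is then at least $1/8$. Hence

$$(1-\cos\tfrac18)\,f([x-2^{-j-3},x+2^{-j-3}])\le\psi(q_j)<4^{-(r-1)}.$$

As $j\le j_r$, this gives $x\in B_r$. The complement of $\bigcup_{r>R}B_r$ is therefore $2^{-j_R}$-separated. It is countable, so it has $f$-measure zero.

*Step 2: choice of the scales.* Fix $r_0\ge2$ so large that $j_{r_0}$ is defined and $\sum_{i\ge r_0}2^{-i/4}\le1/2$. Call $r\ge r_0$ *good* if

$$f(B_i\cup\dots\cup B_r)\ge2^{-i/4}\qquad\text{for all }r_0\le i\le r.$$

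There are infinitely many good $r$. Suppose to the contrary that none exceeds $R\ge r_0$. Each $r>R$ is then the right end of an interval $[i,r]$ that violates the inequality.

Starting from any $r>R$, remove such an interval, continue from $i-1$, and stop once $(R,r]$ is covered. The left ends are distinct, so $f(B_{R+1}\cup\dots\cup B_r)\le1/2$. Letting $r\to\infty$ contradicts Step 1.

*Step 3: proof of (23).* For good $r$, take $T=2^{j_r}$ and $\ell=2^{-r}\le\rho_{j_r}$. Fix $r_0\le i\le r$, and let $\nu$ be the restriction of $f$ to $B_i\cup\dots\cup B_r$. Its mass is $b\ge2^{-i/4}$, and it gives mass at most $C_14^{-i}$ to every interval of length $1/(8T)$.

We have $\psi\ge b-|\hat\nu|$. Chebyshev's inequality and (17) give

$$|\{0\le q\le T:\ \psi\le\tfrac12\,2^{-i/4}\}|\le CT4^{-i}/b\le CT2^{-7i/4}.$$

Apply (18) with $\theta_i=2^{-i/8}/\sqrt8\ge2^{-i}$. Since $2/\mu\le2$,

$$N(T,2^{-i})\le N(T,\theta_i)\le C\theta_i^{-2}\,T2^{-7i/4}\le CT2^{-3i/2}.$$

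This proves (23) for $\ell\le\theta\le2^{-r_0}$. For larger $\theta$ we use $N\le T$.

*Step 4: from (23) to (22).* By (18) and Wiener's lemma, $N(T,1/4)=o(T)$. For $\ell\le\theta\le1/4$, we therefore have

$$\frac{N(T,\theta)}{T\theta}\le\min\big(C\theta^{1/2},\,o(1)/\theta\big),$$

which tends to zero uniformly.

For $\theta<\ell$, put $J=\lfloor\ell/\theta\rfloor$. The first inequality in (23) gives $N(T,\theta)=N(T/J,\theta)$. By (19), this is at most $N(T,\ell)/J\le2(\theta/\ell)N(T,\ell)$. Hence $\zeta_T\to0$.

On $[T/U,T]$ we have $\rho\ge\ell/U$. For $\theta\ge\ell/U$, (23) gives $N(T,\theta)\le CT(U\theta)^{3/2}$. By (20) and $\mu\le2$, each dyadic level $\theta\le1/4$ contributes at most $C\min(\zeta_T,U^{3/2}\theta^{1/2})$ to the second quantity in (22). The sum over the levels tends to zero. The region $\rho>1/4$ contributes $o(1)$ by Wiener's lemma. ∎

By a diagonal argument, we can choose $V=V_T\to\infty$ so slowly that, along the same sequence,

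$$\frac{V^2}T\to0,\qquad V\zeta_T\to0,\qquad \frac VT\int_{T/V^2}^T\frac{\phi^2}{\psi}\,dq\to0. \tag{24}$$

Any scales $\Delta_n\sim V/T$ then satisfy the first condition in (15).

## 5. The possible limit laws

### 5.1 Limits along subsequences: proof of Theorem 2

Let $T$ run through the sequence of Proposition 4. Suppose that $A(T)\to0$ along part of it. Choose $n$ with $1/\varepsilon_n\sim T\sqrt{A(T)+1/T}$. Then $n\to\infty$, $1/\varepsilon_n=o(T)$ and $\varepsilon_nTA(T)\to0$. By Corollary 3, these times form a universal subsequence.

If $\mu<2$, this case always occurs. Indeed, (20) and Wiener's lemma give

$$A(T)\le o(1)+C\zeta_T\sum_{i\ge2}2^{-i(2/\mu-1)}\to0 .$$

This proves (a).

For (b), we have $\mu=2$ and may assume $A(T)\ge c>0$. Put $\Delta=V/T$. By (24),

$$\Delta\int_1^{1/\Delta}\frac{\phi^2}{\psi}\,dq=VA(T)-o(1)\to\infty.$$

Fix $\epsilon>0$. For large $T$ we have $N(T,\Delta/\epsilon)\le V\zeta_T/\epsilon<1$, so $\psi>(\Delta/\epsilon)^2$ on $[1,T]$. It follows that $\Delta I_m(1/\Delta)\to\infty$ for $m=\lceil\epsilon^2/\Delta^2\rceil$.

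Let $n$ be the least integer with $\Delta I_n(1/\Delta)\ge\pi$. Since $\epsilon$ was arbitrary, $\Delta\sqrt n\to0$. Wiener's lemma gives $n\to\infty$. Thin the sequence so that $n$ increases strictly, and write $\Delta_n=\Delta$. The inequality $I_n\le\frac n{n-1}I_{n-1}$ shows that $g_n(1)\to1$.

By (21) and the definition of $\zeta_T$, for fixed $K$ and large $n$,

$$\Delta_nR_n(1/\Delta_n)\le C_K\big(\Delta_n\sqrt n+KV\zeta_T\big)+C/K^2 .$$

Letting $n\to\infty$ and then $K\to\infty$ shows that the left side tends to zero. Since $|g_n(\lambda)-g_n(1)|\le C_\lambda\Delta_nR_n(1/\Delta_n)$, Lemma 2(a) applies with $g\equiv1$. Thus

$$\mathbb E\min(d_{k,n}/\Delta_n,\delta)\to\frac{\delta}{1+\delta}=\int_0^\delta\frac{dx}{(1+x)^2},$$

which proves (b). ∎

### 5.2 Limits along the whole sequence: proof of Theorem 1

We need one more inequality. For $M\ge2$,

$$\sum_{m=1}^M\mathbb P(|x_m|<\Delta)\ge c\,\Delta\,I_M(1/\Delta). \tag{25}$$

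Indeed, the triangle function $(1-|x|/\Delta)_+$ has a non-negative Fourier transform, which is at least $c\Delta$ on $[0,1/\Delta]$. So $\mathbb P(|x_{2j}|<\Delta)\ge c\Delta\int_0^{1/\Delta}\phi^{2j}dq$. It remains to use $\sum_{1\le j\le M/2}\phi^{2j}\ge c\,\phi^2/(1/M+\psi)$.

Assume now the hypotheses of Theorem 1. By (5), $\Delta_n=O(\varepsilon_n)$, so $\Delta_n\to0$. By (10), $d_{k_{n+1},n+1}/\Delta_n$ also converges to $D$. Convergence of types gives $\Delta_{n+1}/\Delta_n\to1$.

*Step 1: the limit has little mass near zero.* We have $H(k_n,n-k_n;\Delta_n)\to\mathbb E\min(D,1)>0$. By (10), $h_n(\cdot,\cdot;1)$ is bounded below on a fixed neighbourhood of $(\alpha,1-\alpha)$ for large $n$. Equations (11) and (13), with $p=r=\delta=1$, then show that $\inf_WG$ is bounded.

For each $z\in W$, one of the two open intervals of length $\Delta_n/2$ adjacent to $z$ lies in $W$. By symmetry and (25),

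$$G(z)\ge\frac1{2e}\sum_{m=1}^n\mathbb P(|x_m|<\Delta_n/2)\ge c\,g_n(1).$$

Hence $g_n(1)$ is bounded, and so is $g_n(\lambda)\le\max(1,1/\lambda)\,g_n(1)$ for each $\lambda$.

Since $\Delta_n\to0$ and $\Delta_{n+1}/\Delta_n\to1$, we can choose times $n$ with $\Delta_n\sim V/T$, where $T$ and $V$ are as in (24). The functions $g_n$ are monotone, so they converge pointwise along a further subsequence. Lemma 2(a) applies along it, and (16) gives

$$1-\mathbb E\min(D/\delta,1)\le C\delta\qquad\text{for all }\delta>0. \tag{26}$$

This is a statement about $D$, so we may now use it along the whole sequence.

*Step 2: a bound at all times.* Take $\Delta=\delta\Delta_n$ and $M=\lfloor\min(k_n,n-k_n)/2\rfloor$. Let $\varpi$ be the probability that $|x_m|<\Delta/4$ for some $1\le m\le M$. Considering $z$ in the middle half of $W$ shows that $\langle\mathbb P_z(\tau\le M)\rangle\ge\varpi/2$.

In (9), keep only the terms $(F_z-S_z)(i,j)$ with $M\le i+j\le2M$. For fixed $i+j=m$, they sum to $\mathbb P_z(\tau\le m)$. Each is multiplied by a value of $F_0$ that is at least $u_n^2\ge1/(4n)$. Therefore

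$$1-H(k_n,n-k_n;\Delta)\ge c\,\varpi-o(1),$$

and (26) gives $\limsup_n\varpi\le C\delta$.

By the strong Markov property, the mean number of times $1\le m\le M$ with $|x_m|<\Delta/8$ is at most $\varpi/(1-\varpi)$. For small $\delta$, apply (25) and divide by $\delta$. Since $M\ge cn$, we obtain

$$\limsup_n\Delta_nI_n(U/\Delta_n)\le C_0\qquad\text{for every }U, \tag{27}$$

where $C_0$ does not depend on $U$.

*Step 3: strong resonances are negligible.* Fix $U,K\ge1$ and an integer $L$. Put $T=U/\Delta_n$ and $\theta=K/\sqrt n$. For large $n$,

$$\frac{\phi^2}{1/n+\psi}\ge c\sum_{i=1}^L(2^i\theta)^{-2}\,\mathbf 1\{\rho\le2^{i+1}\theta\},$$

with $c$ independent of $L$. By (18), (19) and $\mu\le2$,

$$I_n(2^LT)\ge c\sum_{i=1}^L(2^i\theta)^{2/\mu-2}\,2^iN(T,\theta)\ge c_K\,L\,\frac{N(T,\theta)}{\varepsilon_n}.$$

Compare with (27) and let $L\to\infty$. With $y_n=\Delta_n/\varepsilon_n$, we find

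$$y_n\,N(U/\Delta_n,K/\sqrt n)\to0. \tag{28}$$

*Step 4: the normalisation has the natural order.* Consider any subsequence along which $y_n\to0$. Equations (21), (27) and (28) give $\Delta_nR_n(U/\Delta_n)\to0$ for every $U$. By Lemma 2(b), every limit point of $h_n$ takes the same value at $(\alpha,1-\alpha)$ and at $\frac12(\alpha,1-\alpha)$.

With $n'=\lfloor n/2\rfloor$, it follows that $d_{k_{n'},n'}/\Delta_n\Rightarrow D$. Convergence of types gives $\Delta_{n'}/\Delta_n\to1$, and hence

$$y_{n'}/y_n\to2^{1/\mu-1}<1.$$

Consequently there are $n_0$ and $\epsilon_0>0$ such that $n\ge n_0$ and $y_n\le\epsilon_0$ imply $y_{\lfloor n/2\rfloor}\le y_n$. Halving repeatedly, we see that every $y_n$ is at least $\min(\epsilon_0,\min_{m<n_0}y_m)>0$.

*Step 5: conclusion.* As $N$ is an integer, (28) now forces $N(U/\Delta_n,1/\sqrt n)=0$ for large $n$. In other words, $\psi>1/n$ on $[1,U/\Delta_n]$. Then (27) gives

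$$\limsup_nA(U/\Delta_n)\le2C_0/U .$$

The function $TA(T)$ is non-decreasing and $\Delta_{n+1}/\Delta_n\to1$. Hence $\limsup_{T\to\infty}A(T)\le2C_0/U$ for every $U$, which means that $A(T)\to0$.

By Corollary 3, the whole sequence is universal. Convergence of types gives $\varepsilon_n/\Delta_n\to c$ and $D\overset d=cD_\alpha$. ∎

## 6. Walks with arbitrarily small gaps

We prove Theorem 3. We use two classical facts [12]. A centred walk on $\mathbb Z$, or a centred walk with bounded steps on $\mathbb Z^2$, is recurrent. For a recurrent lattice walk, the mean number of distinct sites among $m$ consecutive positions is $o(m)$.

### 6.1 Bounded jumps

Take

$$\eta=\sum_{j\ge1}\pm w_j,$$

with independent fair signs, where $1=w_1>w_2>\cdots$ are powers of $1/3$. This law is bounded and symmetric. It is continuous, since different sign sequences give different sums. Its variance can be normalised at the end, as Lemma 1 does not depend on the unit of length.

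The walk is $x_m=\sum_jw_jX^{(j)}_m$, where the $X^{(j)}$ are independent simple random walks. For $j\ge2$, consider

$$Z^{(j)}_m=\Big(w_{j-1}^{-1}\sum_{i<j}w_iX^{(i)}_m,\ X^{(j)}_m\Big)\in\mathbb Z^2 .$$

This planar walk is recurrent, and it determines the truncated position $\sum_{i\le j}w_iX_m^{(i)}$. The essential point is that its law *does not depend on $w_j$*.

Set $m_1=1$. Given $w_1,\dots,w_{j-1}$ and $m_{j-1}$, we make two choices in turn.

1. Choose $m_j>m_{j-1}$ so that $m_j$ consecutive positions of $Z^{(j)}$ occupy on average at most $m_j/j$ sites.
2. Choose $w_j<w_{j-1}$ so that $3m_{j-1}w_j\le\Delta_{m_j}$.

Let $j\ge2$ and $m_j\le n<m_{j+1}$. During a block of $m_j$ consecutive positions, the terms with $i>j$ move the walk by at most

$$\tfrac32\,m_jw_{j+1}\le\tfrac12\Delta_{m_{j+1}}\le\tfrac12\Delta_n.$$

The intervals $[x_m,x_m+\Delta_n)$ of the block therefore cover a mean length of at most $2\Delta_nm_j/j$. At most $2n/m_j$ blocks cover the times $0,\dots,n$. By (7),

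$$\frac1n\sum_{k=0}^nH(k,n-k;\Delta_n)\le\frac4j. \tag{29}$$

The ranges $[m_j,m_{j+1})$ exhaust the large integers, so the left side tends to zero along the whole sequence.

If $H(k,n-k;\Delta_n)\ge c$ at some bulk index $k$ and $n$ is large, then (10) gives $H\ge c/2$ at a fixed positive fraction of the indices. This contradicts (29). Hence $\mathbb E\min(d_{k,n}/\Delta_n,1)\to0$ whenever $k/n\to\alpha\in(0,1)$, which proves (a).

### 6.2 Lévy flights

For $1<\mu<2$, take $\eta=Y+\sum_j\pm w_j$. Here $Y$ is an independent symmetric integer-valued variable satisfying (1). Then $\eta$ is continuous and also satisfies (1).

The walk truncated after the term $w_j$ is centred and lives on $w_j\mathbb Z$, so it is recurrent. Choose $m_j>m_{j-1}$ so that $m_j$ consecutive positions of this walk occupy on average at most $m_j/j$ sites. Then choose $w_{j+1}<w_j$ with $3m_jw_{j+1}\le\Delta_{m_j}$. The estimate (29) holds at the times $n=m_j$, and (b) follows as before. ∎

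## 7. Conclusion

Among symmetric continuous jump distributions of finite variance, the bulk gap law of [1, 2] is, up to scale, the only possible non-zero limit along the whole sequence. Continuity does not guarantee that a limit exists, and it imposes no lower bound on the size of the typical gap. For Lévy flights with $1<\mu<2$, the limit is again unique, and the universal law must reappear along a subsequence.

The difference between the two cases can be understood through recurrence. Fine structure in the jumps acts as a second, diffusive coordinate. The resulting planar motion is recurrent for $\mu=2$ and transient for $\mu<2$.

Several questions are not addressed here.

i. We have not described the set of all subsequential limit laws.

ii. The analogue of Theorem 1 at the edge, where $1\ll k\ll n$, would require a version of Lemma 1 that is uniform as $k/n\to0$.

iii. Our proofs use the symmetry of the jumps and the assumption $\mu>1$.

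## Appendix A. Proof of Lemma 1

**Concentration.** Esseen's inequality [14] states that

$$\sup_x\mathbb P(x\le x_m\le x+\Delta)\le C\Delta\int_0^{1/\Delta}|\phi|^m\,dq .$$

We have $|\phi|\le e^{-cq^2}$ near zero and $|\phi|<1$ elsewhere. The right side is thus at most $C'\Delta/\sqrt m$ for $m\ge m_0(\Delta)$, with $C'$ independent of $\Delta$. For each of the finitely many $m<m_0$, the law of $x_m$ has no atoms. Hence $\kappa$ is finite, and $\limsup_{\Delta'\to0}\kappa(\Delta')\le C'\Delta$ for every $\Delta>0$.

**Proof of (8).** Put $y=-z\in[0,\Delta)$. For the walk started at $0$, let

$$Q(i,j)=\mathbb P(0<M_{i+1,i+j}\le y),\qquad Q(-1,j)=0.$$

The event $M_{i+1,i+j}\le y$ says that at most $i$ positions exceed $y$. Therefore

$$F_z(i,j)-F_0(i,j)=Q(i,j)-Q(i-1,j+1). \tag{A.1}$$

By Wendel's identity [9], $M_{i+1,i+j}$ has the law of $\max_{m\le j}x_m-\max_{m\le i}x'_m$, where $x'$ is an independent copy of the walk. Splitting at the time of the maximum shows that $\max_{m\le j}x_m$ has law $\sum_{m\le j}u_{j-m}\nu_m$, where

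$$\nu_0=\delta_0,\qquad \nu_m(dx)=\mathbb P(x_1>0,\dots,x_m>0,\ x_m\in dx).$$

Thus $Q=\chi*F_0$, with $\chi(i,j)=(\nu_i\otimes\nu_j)\{(x',x):0<x-x'\le y\}$ and $\chi(0,0)=0$.

The measure $\nu_m$ has mass $u_m\le(m+1)^{-1/2}$. For $m\ge1$, the Markov property at time $\lfloor m/2\rfloor$ shows that it gives mass at most $C\kappa/(m+1)$ to any interval of length $\Delta$. Applying this bound to the larger of the two indices, we get

$$\chi(i,j)\le C\kappa\,(i+1)^{-3/4}(j+1)^{-3/4}.$$

Set $u_m=0$ for $m<0$, so that $|u_m-u_{m-1}|\le C(m+1)^{-3/2}$ for all $m\ge0$. The convolution of $(m+1)^{-3/4}$ with $(m+1)^{-3/2}$ is $O((m+1)^{-3/4})$. Its convolution with $u_m$ is $O((m+1)^{-1/4})$. Writing the right side of (A.1) as

$$[Q(i,j)-Q(i-1,j)]-[Q(i-1,j+1)-Q(i-1,j)]$$

now gives (8).

**Proof of (9).** We have $F_0\le\omega$, so (8) gives $0\le S_z\le F_z\le C\omega$. Convolving the power laws shows that $\omega*\omega=O(1)$ on $[\epsilon n,n/\epsilon]^2$. The generating function of $F_0$ shows that $F_0*F_0=1$. By (6) and (8),

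$$H=\langle S_z*F_0\rangle+O(\kappa),\qquad 1=\langle F_z*F_0\rangle+O(\kappa). \tag{A.2}$$

Subtracting gives (9).

**Proof of (10).** It suffices to shift one index, say $k'=k+m$ with $m\ge0$. For $\vartheta\in\{1/4,3/4\}$,

$$\sum_{i\ge0}(i+1)^{-\vartheta}|u_{k+m-i}-u_{k-i}|\le C\sqrt m\,n^{-\vartheta}.$$

For the terms with $i\ge k/2$, this follows from $\sum_{a\in\mathbb Z}|u_{a+m}-u_a|=2\sum_{a<m}u_a\le C\sqrt m$. For $i<k/2$, each difference is at most $Cmn^{-3/2}$, and $m\le n/\epsilon$.

Moreover, $\sum_{j\ge0}(j+1)^{\vartheta-1}u_{l-j}\le Cn^{\vartheta-1/2}$. Since $S_z\le C\omega$, the shift changes $S_z*F_0$ by at most $C\sqrt{m/n}$. Together with (A.2), this proves (10). ∎
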